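# What does it cost to align the unalignable? Sharp limits on structure preservation in single-cell data integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Integration methods for single-cell data are judged by how well they mix two datasets and how well they preserve the structure within each. Ma, Sun, Donoho and Zou measure preservation by Kendall's tau between distances before and after integration, and observe low values when unalignable datasets are forced together. We ask how much of this loss is unavoidable. In a signal-plus-noise model with $n$ cells and $d$ features, we determine the limiting maximum of their score over all methods that mix the datasets perfectly. The answer is exact when $n\gg d$, when $n\ll d$, and at every aspect ratio when the noise spectra agree. For $n\gg d$ and spikes of size $o(\sqrt d)$, it is $1-\pi^{-1}\arccos\frac{1+2\rho}{3}$, where $\rho$ is the cosine of the angle between the ordered noise spectra. For spikes of order $\sqrt d$, the loss is comparable to a shuffled Procrustes residual plus $\sqrt{1-\rho}$. At every aspect ratio we characterize when integration is asymptotically free of distortion. Agreement of the spiked eigenvalues is neither necessary nor sufficient.

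## Introduction

Single-cell studies routinely merge datasets from different experiments, and processing of this kind can distort their geometry [1, 2]. The SMAI framework of Ma et al. [1] addresses the problem in two steps. SMAI-test compares leading eigenvalues to assess whether two datasets agree up to a similarity transformation. SMAI-align then fits the transformation through a shuffled Procrustes problem. Distortion is measured by ranking the distances from each cell before and after integration and averaging Kendall's tau. The reported averages are about 0.9 for SMAI-align on alignable pairs and 0.6 for seven other methods on unalignable pairs.

These experiments do not tell us whether a low score is due to the methods or to the data. An eighth method might be nonlinear, move each cell using all the others, and embed its output in any space. What is the highest score that any such method can reach while mixing the datasets?

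To our knowledge this question has not been studied. Cao and Ma [3] give minimax rates for batch correction when the dimension is fixed and the batches share their clusters. Ordinal embedding theory shows that preserving all distance comparisons forces a similarity in fixed dimension [4, 5]. Kendall-type scores have been analyzed for given paired representations [6] and for random projections [7].

The closest work concerns Gromov–Wasserstein distances between Gaussian populations [8, 9]. There, ordered eigenvalues solve the problem for squared differences of inner products, and treating norms and inner products separately gives a lower bound for squared distances. Both ideas reappear below. However, those losses are polynomial, whereas Kendall's tau depends on the whole joint law of the distances. Those results also concern couplings of single observations, whereas an integration method acts on entire samples.

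We remove both obstacles. First, we show that when $n\gg d$, every coupling of two Gaussian samples makes the paired inner products asymptotically a mixture of bivariate normals, with correlation bounded by the spectra. Second, we construct a perfectly mixing method that attains the resulting bound.

## Results

### Overview

A method *mixes* if its output is exchangeable across all $2n$ cells, so that no test can detect the batches. Let $\tau_n^*$ be the supremum of the expected Kendall score over mixing methods. We find that $\tau^*_n$ is governed by three parts of a squared distance: the signal, the norms of the noise vectors, and their inner products. The norms can be rearranged at no cost. The inner products can be matched only up to a correlation set by the noise spectra. The signal leaves a problem of fixed dimension. Formal statements are in Materials and Methods, and proofs are in the Supplementary Notes.

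### The best achievable score has a closed form

Suppose the spikes are $o(\sqrt d)$ and $n/d\to\infty$. Let $\lambda_k,\lambda_k'$ be the ordered eigenvalues of the two noise covariances. Theorems 1 and 2 give

$$
\tau_n^*\to 1-\frac1\pi\arccos\frac{1+2\rho}{3},\qquad 
\rho=\lim\frac{\sum_k\lambda_k\lambda_k'}{(\sum_k\lambda_k^2\sum_k\lambda_k'^2)^{1/2}}. \tag{1}
$$

The norms account for one third of the variance of a distance comparison, and the inner products for two thirds. For example, suppose one dataset has isotropic noise and the other has isotropic noise on a quarter of its features. Then $\rho=1/2$ and the best score is $0.732$. As $\rho\to0$, the best score decreases to $0.608$.

The obstruction requires enough cells. If $n/d\to0$, the same populations can be mixed with a score tending to one. An analogous effect is known for geometric random graphs, which can be coupled closely to Erdős–Rényi graphs in high dimension [10].

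### Strong signals add a Procrustes residual

When the spikes have order $\sqrt d$, the shapes of the signals matter. For $n\gg d$ and bounded, nondegenerate signals, the limiting loss $1-\tau_n^*$ is within constant factors of $\mathcal P+\sqrt{1-\rho}$. Here $\mathcal P$ is the mean residual of the best rigid matching of the rescaled signals. Thus nonlinear methods can reduce the cost of a Procrustes mismatch by at most a constant factor.

### Matching spikes is neither necessary nor sufficient

Suppose $n/d$ has a positive or infinite limit. Then $\tau_n^*\to1$ exactly when one rescaling makes the limiting noise spectra equal and the signals congruent at scale $d^{1/4}$.

Consequently, datasets with identical spikes have an unavoidable loss if their noise spectra differ, or if their strong signals differ in shape. In the other direction, take equal noise spectra and spikes of size $o(\sqrt d)$. One dataset may have detectable cell types while the other is pure noise, and a mixing method can still score $1-o(1)$. A high Kendall score therefore does not certify that such cell types survived.

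## Discussion

Our results give a benchmark for the score of [1] that does not depend on a particular algorithm. They confirm that forced alignment must distort the data when strong signals disagree. They also identify the bulk spectrum, which the theory of SMAI-test assumes to be shared, as a separate source of distortion.

Three limitations remain. First, when $n/d\to c\in(0,\infty)$ and the noise spectra differ, we prove that the loss is positive and bound it, but we do not determine its value. Second, the attaining method knows the model. It shows that the bounds are sharp and is not proposed as a practical algorithm. Third, we assume independent cells with Gaussian noise, as in the simulations of [1]. The testing theorem of [1] instead treats features as independent.

## Materials and Methods

### Score and mixing

An integration method is any measurable, possibly randomized rule that takes $X,Y\in\mathbb R^{d\times n}$ and returns a $2n\times2n$ matrix of dissimilarities between the cells. It may use the true model. It mixes if the law of this matrix is invariant under permutations of the $2n$ cells.

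For each cell, compute Kendall's tau between its Euclidean distances to the other cells of its dataset and the corresponding output dissimilarities. Tied pairs contribute zero. The score is the average over all $2n$ cells, and $\tau_n^*$ is the supremum of its expectation over mixing methods.

### Model

The columns of $X$ and $Y$ are

$$
x_i=d^{1/4}Js_i+z_i,\qquad y_i=d^{1/4}J's_i'+z_i'.
$$

Here $J,J'\in\mathbb R^{d\times r}$ have orthonormal columns and $r$ is fixed. The vectors $s_i\sim\nu_d$, $s_i'\sim\nu_d'$, $z_i\sim N(0,\Sigma)$ and $z_i'\sim N(0,\Sigma')$ are independent. Write $Z,Z'$ for the noise matrices. We assume:

**(A1)** $\operatorname{tr}\Sigma^2=\operatorname{tr}\Sigma'^2=d$ and $\|\Sigma\|,\|\Sigma'\|\le K$. The spectral distributions of $\Sigma,\Sigma'$ converge to $H,H'$.

**(A2)** $\nu_d\to\nu$ and $\nu_d'\to\nu'$ weakly.

**(A3)** $n,d\to\infty$ and $n/d\to c\in[0,\infty]$.

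The trace condition fixes the units, since rescaling or translating a dataset changes no ranking. Spikes of size $o(\sqrt d)$ correspond to point masses $\nu,\nu'$.

For $0<c<\infty$, let $F_c,F_c'$ be the limiting spectral distributions of $Z^\top Z/d$ and $Z'^\top Z'/d$ [11]. Let $\rho_c$ be the correlation of their quantile functions on $(0,1)$. Set $\rho_0=1$ and $\rho_\infty=\int_0^1H^{-1}(u)H'^{-1}(u)\,du$.

Let $\Pi$ be a coupling of $\nu\otimes N(0,2)$ and $\nu'\otimes N(0,2)$. For independent draws $L_i=(s_i,m_i,s_i',m_i')$ from $\Pi$, put

$$
A=|s_1-s_2|^2-|s_1-s_3|^2+m_2-m_3,
$$

and define $A'$ likewise. For a centered normal pair $(G,G')$ with variances 8 and correlation $\rho$, define

$$
\Psi_\rho(a,a')=\mathbb P\{(a+G)(a'+G')<0\},\qquad \Delta(\rho)=\inf_\Pi\mathbb E\,\Psi_\rho(A,A').
$$

### Theoretical guarantees

**Theorem 1.** *Assume (A1)–(A3).*

1. *For every $c$, we have $1-\Delta(\rho_c)\le\liminf\tau_n^*\le\limsup\tau_n^*\le1-\Delta(1)$.*
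2. *If $c=\infty$, or $c=0$, or $H=H'$, then $\tau_n^*\to1-\Delta(\rho_c)$.*
3. *Let $c>0$. If $H=H'$ and $\nu'$ is the image of $\nu$ under an isometry of $\mathbb R^r$, then $\tau_n^*\to1$. Otherwise $\limsup\tau_n^*<1$.*

**Theorem 2.** *Let $0\le\rho\le1$.*

1. *If $\nu,\nu'$ are point masses, then $\Delta(\rho)=\pi^{-1}\arccos\frac{1+2\rho}3$.*
2. *Suppose $\nu,\nu'$ are centered, are supported in $\{|s|\le B\}$, and have covariances at least $I/B$. Let $\mathcal P=\inf\mathbb E|s-Rs'-\gamma|$, over couplings of $\nu,\nu'$, orthogonal $R$ and $\gamma\in\mathbb R^r$. Then, for some $C=C(B,r)$,*
$$C^{-1}\big(\mathcal P+\sqrt{1-\rho}\big)\le\Delta(\rho)\le C\big(\mathcal P+\sqrt{1-\rho}\big).$$

### The attaining method

Fix $\Pi$. The following steps define a joint law for the two datasets. The method keeps the observed $X$ and replaces $Y$ by a fresh draw from the conditional law of the first dataset given $Y$.

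1. **Match singular vectors.** Draw noise matrices $Z_0,Z_0'$ with ordered right singular bases $V_0,V_0'\in\mathbb O(n)$. For an independent Haar matrix $V$, set $Z^\circ=Z_0V_0V^\top$ and $Z'=Z_0'V_0'V^\top$.
2. **Prescribe signals and norms.** Let $\hat m(z)$ be the increasing function of $|z|$ with law $N(0,2)$ when $z\sim N(0,\Sigma)$, and define $\hat m'$ likewise. Independently for each $i$, draw $(s_i^\circ,m_i^\circ,s_i'^\circ)$ from $\Pi$ given $m'=\hat m'(z_i')$.
3. **Discretize.** Partition $\mathbb R^r\times\mathbb R$ by a product grid of $M$ boxes, with mesh tending to zero on compact sets and $\log M=o(\min(n,d))$. Let $\ell_i$ be the box containing $(s_i^\circ,m_i^\circ)$, and let $\ell=(\ell_i)_{i\le n}$.
4. **Move the norms.** Let $\mu_\ell$ be the law of $Z^\circ$ given $\ell$. Let $\tilde\mu_\ell$ be $N(0,\Sigma)^{\otimes n}$ conditioned on each $\hat m(z_i)$ lying in the interval specified by $\ell_i$. Obtain $Z$ from $Z^\circ$ by an optimal quadratic coupling of $\mu_\ell$ and $\tilde\mu_\ell$.
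5. **Add signals.** Redraw each $s_i^\circ$ independently from $\nu$ conditioned on its box. Pass the results, and the $s_i'^\circ$, through independent couplings to $\nu_d$ and $\nu_d'$ whose displacements tend to zero in probability. Call the outputs $s_i,s_i'$.

## A. Supplementary Notes

Constants $C$ do not depend on $n$ or $d$. We use Talagrand's inequality [12]: if $\gamma$ is Gaussian with covariance at most $KI$, then $W_2^2(\mu,\gamma)\le2K\,\mathrm{KL}(\mu\|\gamma)$.

### A.1 Reduction to a coupling problem

For $n\times n$ dissimilarity matrices $D,E$, let $\delta(D,E)$ be the average over distinct $i,j,k$ of

$$\tfrac12\big|\operatorname{sgn}(D_{ij}-D_{ik})-\operatorname{sgn}(E_{ij}-E_{ik})\big|.$$

This is a pseudometric (compare [6]). Identify datasets with their distance matrices, and let $\delta_n^*$ be the infimum of $\mathbb E\,\delta(X,Y)$ over all couplings of the two samples.

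**Lemma 3.** $\tau_n^*=1-\delta_n^*$.

*Proof.* The original distances almost surely have no ties. A method with diagonal output blocks $X^*,Y^*$ therefore scores $1-\delta(X,X^*)-\delta(Y,Y^*)$. If it mixes, these blocks have the same law. Glue the laws of $(X,X^*)$ and $(Y,Y^*)$ along $X^*=Y^*$. The triangle inequality bounds the expected score by $1-\delta_n^*$.

Conversely, given a coupling, keep $X$ and replace $Y$ by a fresh draw from the conditional law of the first sample given $Y$. The output consists of $2n$ i.i.d. cells, and its expected loss is the cost of the coupling. ∎

The same argument covers imperfect mixing. Any method has expected score at most $\tau_n^*$ plus the minimal expected $\delta$ over couplings of the laws of $X^*$ and $Y^*$.

Put $m_i=(|z_i|^2-\operatorname{tr}\Sigma)/\sqrt d$ and $w_{ij}=\langle z_i,z_j\rangle/\sqrt d$. The cross terms between signal and noise are $O_P(d^{1/4})$, so

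$$
\frac{|x_1-x_2|^2-|x_1-x_3|^2}{\sqrt d}=A+G+o_P(1),\qquad G:=2(w_{13}-w_{12}). \tag{2}
$$

By Lindeberg's theorem in the eigenbasis of $\Sigma$, any finitely many $s_i$, $m_i$ and $w_{ij}$ with $i<j$ converge to independent variables with laws $\nu$, $N(0,2)$ and $N(0,1)$. The same holds with primes.

**Lemma 4.** *Let $a\in\mathbb R^n$ list the ordered eigenvalues of $Z^\top Z$ minus their mean, and let $u=a/|a|$. Define $a',u'$ likewise. Under any coupling, in probability,*
$$|a|^2/(n^2d)\to1,\qquad \|u\|_\infty\to0,\qquad\langle u,u'\rangle\to\rho_c.$$
*For $c>0$, we have $\rho_c=1$ if and only if $H=H'$.*

*Proof.* We have $|a|^2/d=\sum_{i\ne j}w_{ij}^2+\sum_i(m_i-\bar m)^2$. The $w_{ij}$ have variance one and bounded fourth moments, and disjoint pairs are independent. This gives the first limit. The Hanson–Wright inequality on a net gives $\|Z^\top Z-(\operatorname{tr}\Sigma)I\|=O_P(\sqrt{nd}+n)$, and hence the second.

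For $0<c<\infty$, the empirical law of the $\sqrt n\,u_k$ converges to the standardization of $F_c$ [11]. For $c=0$ it converges to the standard semicircle law [13]. All these laws have second moment one, so their quantile functions converge in $L^2$. This gives the third limit for $c<\infty$. For $c=\infty$, we have $\|ZZ^\top/n-\Sigma\|=o_P(1)$. Hence $\langle a,a'\rangle=n^2\sum_k\lambda_k\lambda_k'+o_P(n^2d)$, because centering contributes only $O_P(nd^2)$.

For $c=\infty$ the last claim follows from $\int(H^{-1}-H'^{-1})^2=2-2\rho_\infty$. For $0<c<\infty$, the Marchenko–Pastur equation says that the $k$th free cumulant of $F_c$ is $c^{k-1}\int\lambda^k\,dH$. In particular, $F_c$ and $F_c'$ both have variance $c$. So $\rho_c=1$ exactly when they are translates, that is, when $H,H'$ share all moments of order at least two. This means $\lambda^2dH=\lambda^2dH'$, which is equivalent to $H=H'$. ∎

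### A.2 Inner products of subgaussian vectors

Call $\xi$ *$K$-subgaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{K|u|^2/2}$ for all $u$. By Cauchy–Schwarz, any coupling of $N(0,\Sigma)$ and $N(0,\Sigma')$ is $2K$-subgaussian in $\mathbb R^{2d}$.

We need a version of Sudakov's theorem on typical projections [14, 15] in which the direction is an arbitrary subgaussian vector. The first lemma adapts the idea of decoding from a weak observation [16], and is related to the tensor estimates of [17].

**Lemma 5.** *Let $F:\mathbb R^d\to\mathbb R^d$ be a homogeneous polynomial map of degree $p$, with $|F|\le1$ and $\|\nabla F\|_F\le\varepsilon\sqrt d$ on the unit ball. Let $\xi$ be $K$-subgaussian, and let $x=x(\xi)$ lie in that ball. For $0<\sigma\le1$,*
$$d^{-1/2}\,\mathbb E|\langle\xi,F(x)\rangle|\le C_{p,K}\big(\sigma+(\sigma d)^{-1}+\varepsilon\sigma^{-p}\big).$$

*Proof.* The case $p=0$ is immediate. Otherwise, write $F(x)=T(x,\dots,x)$ with $T$ symmetric and multilinear. Polarization gives
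$$\|T(x_1,\dots,x_{p-1},\cdot)\|_F\le C\varepsilon\sqrt d\prod_k|x_k|.$$

Let $u_k=\sigma x+g_k$ for $k\le p$, with independent $g_k\sim N(0,I/d)$. Then
$$T(u_1,\dots,u_p)-\sigma^pF(x)=\sum_kT(u_1,\dots,u_{k-1},g_k,\sigma x,\dots,\sigma x).$$
Integrating over $g_k$ first shows that each term has $L^2$ norm at most $C\varepsilon$. Let $\hat F(u)$ be the projection of $\sigma^{-p}T(u_1,\dots,u_p)$ onto the unit ball. Since $\mathbb E|\xi|^2\le Kd$,
$$\mathbb E|\langle\xi,F(x)-\hat F(u)\rangle|\le C\sqrt d\,\varepsilon\sigma^{-p}.$$

The relative entropy of the law of $(\xi,u)$ with respect to that of $(\xi,g)$ is at most $p\sigma^2d/2$. The variational formula for entropy gives, for $\theta>0$,
$$\theta\,\mathbb E|\langle\xi,\hat F(u)\rangle|\le\frac{p\sigma^2d}2+\log\mathbb Ee^{\theta|\langle\xi,\hat F(g)\rangle|}\le\frac{p\sigma^2d}2+\log2+\frac{K\theta^2}2.$$
Take $\theta=\sigma\sqrt d$. ∎

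**Lemma 6.** *Fix $K$. There is $M_d=o(d)$ such that every $K$-subgaussian $\eta\in\mathbb R^d$ admits a partition of $\mathbb R^d$ into at most $M_d$ parts with the following property. Let $\Gamma$ be the conditional expectation of $\eta\eta^\top$ given the part containing $\eta$. For each $t\in\mathbb R$,*
$$\mathbb E\Big[a(\xi)b(\eta)\Big(e^{it\langle\xi,\eta\rangle/\sqrt d}-e^{-t^2\xi^\top\Gamma\xi/(2d)}\Big)\Big]\to0.$$
*The convergence is uniform over $\eta$, over $K$-subgaussian $\xi$ independent of $\eta$, and over measurable $a,b$ bounded by one.*

*Proof.* **The partition.** Define a positive semidefinite operator $\mathcal T$ on matrices by $\langle B,\mathcal TB\rangle=\mathbb E(\eta^\top B\eta)^2/d$. For an independent copy $\tilde\eta$,
$$\operatorname{tr}\mathcal T^2=\mathbb E\langle\eta,\tilde\eta\rangle^4/d^2\le C.$$
So the number $k$ of eigenvalues exceeding $\varepsilon^2$ is at most $C\varepsilon^{-4}$. Let $B_1,\dots,B_k$ be corresponding orthonormal eigenmatrices. Their nuclear norms are at most $\sqrt d$, so the variables $\eta^\top B_j\eta/\sqrt d$ are bounded in $L^4$.

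Clip each of these variables at $\pm\sqrt k/\varepsilon$ and round it to a multiple of $\varepsilon/\sqrt k$. The $L^2$ error is at most $C\varepsilon/\sqrt k$. The rounded values define a partition into at most $M(\varepsilon)$ parts, with $M(\varepsilon)$ independent of $d$. Decomposing any $B$ along the $B_j$ and their orthogonal complement gives
$$\|\langle B,\eta\eta^\top-\Gamma\rangle\|_{L^2}\le C\varepsilon\sqrt d\,\|B\|_F. \tag{3}$$
Let $\varepsilon\to0$ so slowly that $M_d:=M(\varepsilon)\le\varepsilon^2d$ for large $d$.

**Moments.** We have $\mathbb Ee^{|\xi|^2/(4K)}\le2^{d/2}$. After rescaling $\xi$ and $t$ by constants, we may therefore assume $\mathbb P(|\xi|>\sqrt d)\to0$. We may also assume that $a$ vanishes on that event.

For $x\in\mathbb R^d$, put $w=\langle x,\eta\rangle$ and $v=x^\top\Gamma x$. For fixed integers $j,q\ge0$, define
$$F(x)=\mathbb E_\eta\big[b\,v^j(w^q\eta-qw^{q-1}\Gamma x)\big],$$
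omitting terms with zero coefficient here and below. This map is homogeneous of degree $2j+q$. For $|x|,|y|\le1$, every moment of $\langle y,\eta\rangle$ is bounded. By Jensen's inequality, so is every moment of $y^\top\Gamma x$. Hence $|F|\le C$ on the unit ball. Moreover,
$$
\begin{aligned}
\nabla F={}&q\,\mathbb E[bv^jw^{q-1}(\eta\eta^\top-\Gamma)]\\
&+2j\,\mathbb E[bv^{j-1}(w^q\eta-qw^{q-1}\Gamma x)(\Gamma x)^\top]-q(q-1)\,\mathbb E[bv^jw^{q-2}\Gamma x\,\eta^\top].
\end{aligned}
$$
By (3), the first term has Frobenius norm at most $C\varepsilon\sqrt d$. The other two have bounded operator norm. They also have rank at most $M_d$, since $\Gamma x$ takes at most $M_d$ values. Thus $\|\nabla F\|_F\le C\varepsilon\sqrt d$ on the unit ball.

Apply Lemma 5 to $F/C$ with $x=d^{-1/2}\xi\,\mathbf 1\{|\xi|\le\sqrt d\}$, letting $d\to\infty$ and then $\sigma\to0$. We obtain
$$\mathbb E[ab\,v^j(w^{q+1}-qvw^{q-1})]=\mathbb E[a\langle x,F(x)\rangle]\to0.$$
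By iteration, $\mathbb E[ab\,w^{2k+1}]\to0$ and $\mathbb E[ab\,(w^{2k}-(2k-1)!!\,v^k)]\to0$ for every $k$.

**Conclusion.** We have shown that every Taylor coefficient at zero of $t\mapsto\mathbb E[ab(e^{itw}-e^{-t^2v/2})]$ tends to zero. Jensen's inequality gives $\mathbb Ee^{v/(4K)}\le\mathbb Ee^{w^2/(4K)}\le C$. These functions are therefore analytic and uniformly bounded on the strip $(\operatorname{Im}t)^2<1/(2K)$. By Montel's theorem they tend to zero along any sequence of choices of $\xi,\eta,a,b$. ∎

### A.3 Proof of Theorem 1: attainability

We show that the construction in Materials and Methods is a coupling whose cost tends to $\mathbb E\Psi_{\rho_c}(A,A')$.

**Marginals.** Right orthogonal invariance shows that $Z^\circ$ and $Z'$ have the correct Gaussian laws. The vectors $(s_i^\circ,m_i^\circ,s_i'^\circ,\hat m'(z_i'))$ from Step 2 are i.i.d. with law $\Pi$. Since $s'$ and $m'$ are independent under $\Pi$, the primed signals are independent of $Z'$.

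Since $s$ and $m$ are independent under $\Pi$, the vector $\ell$ has the law of the boxes of a sample from $\nu\otimes N(0,2)$. Given $\ell$, Steps 4 and 5 draw the noise and signals independently from the corresponding conditional laws. Thus the first dataset also has the correct law.

**Inner products after Step 1.** The first three columns of $\sqrt n\,V^\top$ have the law of $Q(Q^\top Q/n)^{-1/2}$, where $Q$ is an $n\times3$ standard Gaussian matrix with rows $q_k^\top$. By Lemma 4, the symmetric $3\times3$ matrix with entries $m_i,w_{ij}$ computed from $Z^\circ$ can be represented as
$$\sum_ku_k(q_kq_k^\top-I)+o_P(1).$$
Here we used $\sum_ku_k=0$ and $\bar m=o_P(1)$. The same representation holds for $Z'$, with $u'$ and the same $Q$.

By Lindeberg's theorem, $(w_{12},w_{12}')$, $(w_{13},w_{13}')$ and $(m_1',m_2',m_3')$ are asymptotically independent. The first two pairs converge to standard bivariate normals with correlation $\rho_c$. Step 2 applies a fixed kernel to $\hat m'(z_i')=m_i'+o_P(1)$, whose law is fixed. It therefore preserves this asymptotic independence, as one sees by approximating bounded measurable functions in $L^1$ by continuous ones.

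**Step 4 is negligible.** Both $\mu_\ell$ and $\tilde\mu_\ell$ have expected relative entropy at most $n\log M$ with respect to $N(0,\Sigma)^{\otimes n}$. Talagrand's inequality gives $\mathbb E\|Z-Z^\circ\|_F^2\le8Kn\log M$. Both matrices have operator norm $O_P(\sqrt{n+d})$, so
$$\|Z^\top Z-Z^{\circ\top}Z^\circ\|_F^2=O_P\big((n+d)\,n\log M\big)=o_P(n^2d).$$
For a uniformly chosen triple of cells, the $w_{ij}$ thus change by $o_P(1)$. The final $s_i,m_i,s_i'$ are within $o_P(1)$ of the values prescribed in Step 2.

Now (2) gives the claimed cost, since the limiting comparisons have no atom at zero. Optimizing over $\Pi$ yields $\limsup\delta_n^*\le\Delta(\rho_c)$.

### A.4 Proof of Theorem 1: impossibility

Take asymptotically optimal couplings, extend them to the latent signals and noises, and apply a common random permutation to the cells. Call $L_i=(s_i,m_i,s_i',m_i')$ the label of cell $i$. Along a subsequence realizing $\delta^*=\liminf\delta_n^*$, the array $(L_i,w_{ij},w_{ij}')$ converges in finite-dimensional law to an infinite exchangeable array. We use the same letters for the limit. By (2),
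$$\delta^*=\mathbb P\{(A+G)(A'+G')<0\}. \tag{4}$$

By de Finetti's theorem, the limiting labels are conditionally i.i.d. with a random law $\Pi$. By the law of large numbers, $\Pi$ almost surely couples $\nu\otimes N(0,2)$ and $\nu'\otimes N(0,2)$. Therefore
$$\mathbb E\Psi_\rho(A,A')\ge\Delta(\rho)\quad\text{for every }\rho. \tag{5}$$

**Step 1: the bound for every $c$.** Work with the limit array. Let $f,g$ be bounded with $\mathbb Ef(w_{12})=0$. Exchangeability gives
$$\mathbb E[g(L_2)g(L_3)f(w_{12})f(w_{13})]=\mathbb E\Big[g(L_2)g(L_3)\frac1k\sum_{i=4}^{k+3}f(w_{i2})f(w_{i3})\Big].$$
The right side tends to zero because the $w_{ij}$ are i.i.d., so the left side is zero. Expanding the square now shows that
$$T_k:=\frac1k\sum_{j=4}^{k+3}g(L_j)f(w_{1j})\to0\quad\text{in }L^2. \tag{6}$$

For bounded $h=h(L_1,L_3,w_{13})$, we get $\mathbb E[h\,g(L_2)f(w_{12})]=\mathbb E[hT_k]\to0$. Thus $w_{12}$ is independent of $(L_1,L_2,L_3,w_{13})$. The same holds with 2 and 3 exchanged, and with primes. Given the three labels, each of $G,G'$ is therefore $N(0,8)$. With $\Phi$ the standard normal distribution function, (4) and (5) give
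$$\delta^*\ge\mathbb E\big|\Phi(A/\sqrt8)-\Phi(A'/\sqrt8)\big|=\mathbb E\Psi_1(A,A')\ge\Delta(1). \tag{7}$$
With A.3, this proves part 1, and part 2 when $c=0$ or $H=H'$.

**Step 2: zero loss.** Under the conditions in part 3, we have $\rho_c=1$ and $\Delta(1)=0$, so $\tau_n^*\to1$.

Conversely, suppose $\delta^*=0$. Then $A=A'$ almost surely, by (7). Subtracting these identities for the anchor cells 1 and 4 gives
$$\langle s_1-s_4,s_2-s_3\rangle=\langle s_1'-s_4',s_2'-s_3'\rangle.$$
For almost every $\Pi$, continuity extends this to all quadruples in its support. Taking $(L_2,L_3)=(L_1,L_4)$ shows that $s\mapsto s'$ preserves distances there. This map extends to an isometry of $\mathbb R^r$ carrying $\nu$ to $\nu'$.

Next put $b_j=|s_1-s_j|^2+m_j$. Since $A=A'$ and (4) vanishes, the sequences $b_j-2w_{1j}$ and $b_j-2w_{1j}'$ are ordered identically. By (6), the empirical laws of $(L_j,w_{1j})$ and $(L_j,w'_{1j})$ both converge to $\Pi\otimes N(0,1)$. The two sequences therefore have the same limiting distribution function. It is continuous and strictly increasing, being a Gaussian convolution. Equal limiting ranks thus force $w_{12}=w_{12}'$.

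At finite $n$, apply the Hoffman–Wielandt inequality to the Gram matrices minus their mean eigenvalues. The diagonal terms are negligible, so Lemma 4 gives
$$n^{-2}\sum_{i\ne j}w_{ij}w_{ij}'\le\rho_c+o_P(1).$$
Bounded fourth moments let us pass to expectations in the limit. Hence $1=\mathbb Ew_{12}w_{12}'\le\rho_c$, and $H=H'$ by Lemma 4. This proves part 3.

**Step 3: for $c=\infty$, the cells can be taken conditionally independent.** We use correlation rounding, as in [18]. Return to finite $n$ and put $\zeta_i=(z_i,z_i',\arctan L_i)$, with the arctangent taken coordinatewise. Let $\tilde\zeta_i=\zeta_i+\varepsilon g_i$, where the $g_i$ are independent standard Gaussian vectors and $\varepsilon^2=(d/n)^{1/4}$. This perturbation does not change the limit array.

By exchangeability, the mutual information $I_k=I(\tilde\zeta_{k+1};\tilde\zeta_1,\dots,\tilde\zeta_k)$ is nondecreasing in $k$. By data processing,
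$$I_k\le I(\zeta_1;\tilde\zeta_1)\le\mathbb E|\zeta_1|^2/(2\varepsilon^2)\le Cd/\varepsilon^2.$$
Let $U=(\tilde\zeta_1,\dots,\tilde\zeta_k)$. Given $U$, the joint law of the next three vectors has expected relative entropy $(I_{k+1}-I_k)+(I_{k+2}-I_k)$ with respect to the product of its marginals. By telescoping, some $k\le\sqrt{nd}$ makes this at most $C\varepsilon^2$. By Pinsker's inequality, we may replace these three vectors by conditionally i.i.d. copies. Number the copies 1, 2, 3.

We next restore the Gaussian marginals conditionally on $U$. In the original sample, $\tilde z_{k+1},\dots,\tilde z_n$ are independent. Therefore
$$(n-k)\,I(\tilde z_n;U)\le I(\tilde z_{k+1},\dots,\tilde z_n;U)\le I(\zeta_1,\dots,\zeta_k;U)\le Ckd/\varepsilon^2,$$
and $I(\tilde z_n;U)=o(d)$. Also, $W_2^2(N(0,\Sigma+\varepsilon^2I),N(0,\Sigma))\le\varepsilon^2d$. By Talagrand's inequality, we can write each copy as $\tilde z=\hat z+e$, where $\hat z\sim N(0,\Sigma)$ given $U$ and $\mathbb E|e|^2=o(d)$. Do this independently for the three copies, and likewise for the primed vectors.

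This replacement preserves inner products. To see it, let $S=\mathbb E[\tilde z\tilde z^\top\mid U]$ and $E=\mathbb E[ee^\top\mid U]$. By exchangeability, $S$ is the conditional mean of the sample second moment of $\tilde z_{k+1},\dots,\tilde z_n$. Hence
$$\mathbb E\|S-\Sigma\|_F^2\le Cd^2/n+2\varepsilon^4d=o(d).$$
Since $0\preceq E\preceq2S+2\Sigma$,
$$\|E\|_F^2\le4K\operatorname{tr}E+2\|E\|_F\|S-\Sigma\|_F.$$
It follows that $\mathbb E\langle e_1,e_2\rangle^2=\mathbb E\|E\|_F^2=o(d)$. Also, $\mathbb E\langle e_1,\hat z_2\rangle^2\le K\,\mathbb E|e|^2=o(d)$.

Without changing the limit law of $(L_1,L_2,L_3,G,G')$, we may therefore assume that the three labeled cells are i.i.d. given $U$, with conditional noise marginals exactly $N(0,\Sigma)$ and $N(0,\Sigma')$. We drop the hats.

**Step 4: for $c=\infty$, the correlation is at most $\rho_\infty$.** Given $U$, apply Lemma 6 in dimension $2d$ to
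$$\eta=(z_3-z_2,\ z_3'-z_2')/\sqrt2,\qquad\xi=(tz_1,\ t'z_1').$$
The partition can be chosen measurably in $U$, and the uniform error bound can be averaged over $U$. Write $\Gamma$ in blocks and set
$$\Theta=\frac1d\begin{pmatrix}z_1^\top\Gamma_{11}z_1&z_1^\top\Gamma_{12}z_1'\\ z_1^\top\Gamma_{12}z_1'&z_1'^\top\Gamma_{22}z_1'\end{pmatrix}\succeq0.$$
Bounded functions of the labels can be replaced by their conditional expectations given $(\xi,U)$ or $(\eta,U)$. Thus, for $\mathbf t=(t,t')$,
$$\mathbb E\Big[a(L_1)\,b(L_2,L_3)\Big(e^{i(tG+t'G')/\sqrt8}-e^{-\mathbf t^\top\Theta\mathbf t/2}\Big)\Big]\to0. \tag{8}$$

For $z\sim N(0,\Sigma)$, we have $\operatorname{Var}(z^\top Bz)\le2K^2\|B\|_F^2$. On a part of conditional probability $p$, Cauchy–Schwarz therefore gives $\|\Gamma_{11}-\Sigma\|_F^2\le2K^2/p$. Summing over the parts, $\mathbb E\|\Gamma_{11}-\Sigma\|_F^2=o(d)$. The same holds for $\Gamma_{22}-\Sigma'$. Given $U$, cell 1 is independent of $\Gamma$, so $\Theta_{11},\Theta_{22}\to1$ in probability.

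For the off-diagonal entry, write $z_1=\Sigma^{1/2}g$ and $z_1'=\Sigma'^{1/2}g'$, where each of $g,g'$ is standard Gaussian given $(U,\Gamma)$. Take a singular value decomposition $\Sigma^{1/2}\Gamma_{12}\Sigma'^{1/2}=PDQ^\top$. However $g$ and $g'$ are coupled,
$$d\,\Theta_{12}\le\tfrac12\big(g^\top PDP^\top g+g'^\top QDQ^\top g'\big)=\operatorname{tr}D+O_P(\|D\|_F).$$
Since $\Gamma\succeq0$, we have $\Gamma_{12}=\Gamma_{11}^{1/2}O\,\Gamma_{22}^{1/2}$ with $\|O\|\le1$. In particular, $\|D\|_F=O_P(\sqrt d)$.

Horn's inequality bounds the nuclear norm of a product by the sum of products of the factors' ordered singular values. Combining it with Cauchy–Schwarz and Hoffman–Wielandt gives
$$\operatorname{tr}D\le\Big(\sum_k\lambda_k\lambda_k'\Big)^{1/2}\Big(\sum_k\lambda_k(\Gamma_{11})\lambda_k(\Gamma_{22})\Big)^{1/2}=d\,(\rho_\infty+o_P(1)).$$

Pass to a further subsequence along which $(L_1,L_2,L_3,\Theta)$ converges in law. By (8), the limiting $(G,G')$, given the labels, is a mixture of centered bivariate normals with variances 8 and correlation at most $\rho_\infty$. By Slepian's inequality, $\Psi_\rho(a,a')$ is nonincreasing in $\rho$. Now (4) and (5) give $\delta^*\ge\Delta(\rho_\infty)$. This completes the proof of Theorem 1. ∎

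### A.5 Proof of Theorem 2

**Part 1.** Here $A$ and $A'$ are both $N(0,4)$, and
$$\mathbb E\Psi_\rho(A,A')=1-2\,\mathbb P(A>-G,\ A'>-G').$$
Given $(G,G')$, the last probability is at most the smaller of its two marginal probabilities. Equality holds when $m=m'$. For that coupling, $A+G$ and $A'+G'$ are jointly normal with correlation $(4+8\rho)/12$. Sheppard's formula for the probability of opposite signs gives the claim.

**Part 2, upper bound.** The variable $G+G'$ has bounded density and is independent of $G-G'$. Hence $\Psi_\rho(a,a)\le C\,\mathbb E|G-G'|$, and
$$\Psi_\rho(a,a')\le C|a-a'|+C\sqrt{1-\rho}.$$
Take $m=m'$, independent of the signals. For any coupling of the signals and any $R,\gamma$, bounded support gives $\mathbb E|A-A'|\le C\,\mathbb E|s-Rs'-\gamma|$. Take the infimum.

**Part 2, lower bound.** Fix $\Pi$ and let $\kappa=\mathbb E\Psi_\rho(A,A')$. Let $\Omega$ be the event that $|m_j|,|m_j'|\le T$ for $j=2,3$. Choose $T=T(B)$ so that $\mathbb P(\Omega^c)\le\min\{1/2,1/(4B^3)\}$. On $\Omega$, both $A$ and $A'$ are bounded.

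For bounded $a$ and $\rho<1$, conditioning on $G'$ gives
$$\Psi_\rho(a,a')\ge\mathbb E\,\Phi\Big(-\frac{|a+\rho G'|}{\sqrt{8(1-\rho^2)}}\Big)\ge C^{-1}\sqrt{1-\rho}.$$
For $\rho\ge1/2$, the last inequality holds because the density of $a+\rho G'$ is bounded below on $[-1,1]$. For $\rho<1/2$, the expectation is bounded below by a constant. Thus $\sqrt{1-\rho}\le C\kappa$.

Since $\Psi_\rho\ge\Psi_1$, we also have $\mathbb E[|A-A'|\mathbf 1_\Omega]\le C\kappa$. Put $h=(s_2-s_3)\mathbf 1_\Omega$ and $h'=(s_2'-s_3')\mathbf 1_\Omega$. By the choice of $T$, their second moment matrices are at least $I/B$. Subtracting from $A-A'$ its mean over cell 1 gives
$$\mathbb E\big|\langle s_1,h\rangle-\langle s_1',h'\rangle\big|\le C\kappa. \tag{9}$$

Multiply the expression inside (9) by $h$ and average over cells 2 and 3. This yields
$$\mathbb E|s-\Lambda s'|\le C\kappa,\qquad \Lambda=(\mathbb Ehh^\top)^{-1}\,\mathbb Ehh'^\top,\qquad\|\Lambda\|\le C.$$
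Substituting back into (9) gives $\mathbb E|s_1'^\top(\Lambda^\top\Lambda-I)h'|\le C\kappa$. Multiply this expression by $s_1'h'^\top$ and average. Since $s_1'$ and $h'$ are independent and their second moment matrices are at least $I/B$, we obtain $\|\Lambda^\top\Lambda-I\|\le C\kappa$.

An orthogonal polar factor $R$ of $\Lambda$ therefore satisfies $\|\Lambda-R\|\le C\kappa$. Hence $\mathcal P\le\mathbb E|s-Rs'|\le C\kappa$. Taking the infimum over $\Pi$ completes the proof. ∎
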